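# The Regret of Diffusion-based Mode Seeking in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) can be driven by a conditional diffusion model (CDM) that generates candidates for the global maximizer $x^\star$. Diffusion-based Mode Seeking (DMS) sharpens these candidates twice, first by classifier-free guidance and then by taking their mode. Its convergence was left open. We determine what this sharpening costs when the CDM represents the posterior of $x^\star$ exactly. With guidance weight $w$, sampler stochasticity $\eta$, and the half-sample mode of $S$ candidates, the Bayesian regret after $T$ evaluations is
$$T^{\max\{1/2,\;1-1/\kappa\}+o(1)},\qquad \kappa=\frac{S+1}{2}\Big(1+w+\frac w\eta\Big).$$
Both bounds hold in every dimension and for every Gaussian process prior with full support in $C^2$. With a stochastic sampler, mean shift on any fixed number of candidates has sublinear regret. In contrast, the exact mode is inconsistent, and so is exact maximization of the DMS pseudo-labels. The main tool is a pointwise inequality showing that guidance preserves a sharp power of an arbitrary conditional density.

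## 1 Introduction

Many design problems take the form
$$\max_{x\in\mathcal X}f(x),\qquad \mathcal X=[0,1]^d,$$
where $f$ is available only through costly, noisy evaluations. BO places a Gaussian process (GP) prior on $f$, which turns the maximizer $x^\star$ into a random variable.

Zheng, Wang, Ng and Zhou [1] proposed approximating the distribution of $x^\star$ by a CDM trained on pseudo-labels $\mu_n+\rho\sigma_n$. Their method, DMS, generates $S$ candidates with classifier-free guidance [2] and evaluates the mode found by mean shift. They bound the sub-optimality of one learned distribution, and list convergence and regret of the sequential procedure as open. The difficulty remains even with perfect training, because guidance and mode seeking both suppress the unlikely candidates that drive exploration.

Existing regret theory does not cover this effect. GP-UCB and Thompson sampling have information-gain bounds [3, 4]. For smooth priors, localization around the maximizer gives nearly $\sqrt T$ regret with high probability [5, 6, 7]. These analyses require optimism or exact posterior sampling. Powers of the probability of optimality have been studied for two Bernoulli arms [8], and voting among posterior draws has been studied empirically [9]. Constructed instances show that approximate posteriors [10] and constant UCB coefficients [11] can cause linear regret.

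For guidance, Bradley and Nakkiran [12] found the parameter $1+2w$ in Gaussian examples and in a predictor–corrector identity. They also showed that the output is not simply a powered density. Later work gives average improvement for general data [13], evolution equations for powered densities [14], robustness of the support [15], and closed forms for structured Gaussian mixtures [16]. A regret analysis needs something else: a lower bound on the mass that guidance leaves in a small, unlikely region, uniformly over all posteriors.

We make three contributions.

1). We prove such a bound for arbitrary target distributions on a box, with the sharp exponent $1+w+w/\eta$.

2). We determine the exact regret exponent of guided half-sample mode seeking for every smooth nondegenerate GP prior. We also give polynomial upper and lower bounds for mean shift.

3). We prove that exact mode seeking and exact pseudo-label maximization are inconsistent under each such prior. A vanishing fraction of unguided samples restores the optimal exponent for mode seeking.

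Section 2 describes the models, Section 3 the acquisition rules, and Section 4 the results. The appendices contain the limitations and all proofs.

## 2 Background

### 2.1 Bayesian Optimization

We observe $y_i=f(x_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Let $\mathcal F_n$ be the history after $n$ evaluations. Given $\mathcal F_n$, the function $f$ is a GP with mean $\mu_n$ and standard deviation $\sigma_n$.

**Assumption 1.** The objective $f$ is a Gaussian random element of $C^2(\mathcal X)$ with known law, and every nonempty open subset of $C^2(\mathcal X)$ has positive probability.

This covers the squared exponential kernel used in [1] and all Matérn kernels with $\nu>2$ (Appendix A).

A diffusion runs on $\mathbb R^d$, so we enforce the box constraint by the classical substitution [17]
$$x(\theta)=(\sin^2\theta_1,\dots,\sin^2\theta_d).$$
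It identifies $\mathcal X$ with $\Theta=[0,\pi/2]^d$. *Folding* sends $\theta\in\mathbb R^d$ to the point of $\Theta$ with the same image. It is 1-Lipschitz and fixes $\Theta$. Let $\theta^\star\in\Theta$ correspond to $x^\star$, and let $P_n$ be its law given $\mathcal F_n$.

### 2.2 Conditional Diffusion Models

We use the variance-exploding form of score-based diffusion [18]. The variance-preserving SDE takes this form after a deterministic rescaling of space and time.

**Assumption 2.** In round $n$, the conditional and unconditional scores at noise level $\tau$ are those of
$$p_\tau=P_n*\mathcal N(0,\tau I),\qquad p^\emptyset_\tau=P_n^\emptyset*\mathcal N(0,(\tau+\varsigma^2)I).$$
Here $P_n^\emptyset$ is any law on $\Theta$, possibly depending on the history, and $\varsigma\in(0,\infty]$ is fixed. The value $\varsigma=\infty$ means that the unconditional score is zero.

Fix $w,\eta\ge0$ and $\tau_1\ge1$. The guided backward process starts from $\mathcal N(0,\tau_1I)$ and solves
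$$dZ=\frac{1+\eta}{2}\Big[(1+w)\nabla\log p_\tau(Z)-w\nabla\log p^\emptyset_\tau(Z)\Big]dt+\sqrt\eta\,dW_t,\qquad \tau=\tau_1-t.\tag{1}$$
The backward SDE is the case $\eta=1$, and the probability flow ODE is $\eta=0$. We write $Z_\tau$ for the state at noise level $\tau$ and $q_\tau$ for its density. We stop early at $\tau=1/n$, and denote the law of the folded output by $Q_n$.

## 3 Methodology

> **Algorithm 1: BO with guided mode seeking**
>
> Start from a fixed design of at least two points. Given $n$ observations:
> 1. Draw $S$ independent candidates from $Q_n$.
> 2. Aggregate them into a point $\theta_{n+1}\in\Theta$.
> 3. Evaluate at $x_{n+1}=x(\theta_{n+1})$ and update the posterior.

### 3.1 Rules Based on Finitely Many Candidates

**Half-sample mode.** Let $S$ be odd. Around each candidate, take the smallest closed ball containing at least $(S+1)/2$ candidates, counting the centre. Return the candidate with the smallest ball, breaking ties by index. This nearest-neighbour mode estimate is familiar from robust estimation [19].

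**Enclosing rules.** A rule is *enclosing* if its output lies in the smallest axis-parallel box containing the candidates. Mean shift [20] is enclosing for every nonnegative kernel and every bandwidth, in either the $x$ or the $\theta$ coordinates. This includes the aggregation step of [1].

### 3.2 Exact Rules

**Exact mode.** Return a measurably chosen maximizer over $\Theta$ of $Q_n(B(\theta,n^{-2/5}))$, where $B$ denotes a closed Euclidean ball. This is flat-kernel mode seeking with infinitely many candidates.

**Pseudo-label maximization.** The CDM in [1] is conditioned on the largest pseudo-label. With unlimited pseudo-data, its target is carried by the maximizers of $\widehat f_n=\mu_n+\rho\sigma_n$. We therefore also consider any rule with fixed $\rho\ge0$ and
$$\widehat f_n(x_{n+1})\ge\max_{\mathcal X}\widehat f_n-\varepsilon_n,\qquad\sum_n\varepsilon_n^2<\infty.\tag{2}$$

## 4 Theoretical Analysis

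**Notations.** Assumptions 1 and 2 hold throughout. Put
$$\kappa_0=1+w+w/\eta,$$
with $\kappa_0=1$ if $w=0$, and $\kappa_0=\infty$ if $\eta=0<w$. Constants $c,C>0$ may depend on the fixed parameters and on auxiliary exponents. They never depend on $n$, $T$, $P_n$ or $P_n^\emptyset$.

**Definition 1.** The cumulative regret is $R_T=\sum_{n\le T}(f(x^\star)-f(x_n))$, and the Bayesian regret is $\mathrm{BR}_T=\mathbb E R_T$.

**Theorem 1 (Regret exponent).** For the half-sample mode, let $\kappa=(S+1)\kappa_0/2$. Then
$$\lim_{T\to\infty}\frac{\log \mathrm{BR}_T}{\log T}=\max\Big\{\frac12,\,1-\frac1\kappa\Big\}.$$
If $\kappa<\infty$, then also $R_T\le T^{1/2+o(1)}$ almost surely.

**Theorem 2 (Mean shift).** Every enclosing rule satisfies
$$T^{1-1/\kappa_0-o(1)}\le \mathrm{BR}_T\le T^{1-1/(S\kappa_0+2)+o(1)}.$$

**Theorem 3 (Exact rules are inconsistent).** For the exact mode, and for every rule satisfying (2), there is $c>0$ such that
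$$\mathbb E[f(x^\star)-f(\widehat x)]\ge c$$
for every recommendation $\widehat x$ computed from the entire infinite run. In particular, $\mathrm{BR}_T\ge cT$.

**Theorem 4 (Repair).** Run the half-sample mode or the exact mode with any $w,\eta$. In round $n$, with probability $1/\log(n+1)$, evaluate one unguided sample instead. Then $\mathrm{BR}_T=T^{1/2+o(1)}$. No algorithm has a smaller exponent.

The upper bounds rest on the following inequality, which uses no property of GPs.

**Theorem 5 (Guidance preserves a power of the density).** Replace $P_n$ by an arbitrary law on $\Theta$, and let $\kappa_0<\lambda<\infty$. For all $\tau\in(0,\tau_1]$, almost everywhere,
$$q_\tau\ \ge\ c\,\tau^{\,d[(\lambda-1)+\eta(\lambda-\kappa_0)]/2}\;p_\tau^{\lambda},\tag{3}$$
where $c$ depends neither on $\tau$ nor on the law. If $\varsigma=\infty$ and $w,\eta>0$, then $\lambda=\kappa_0$ is also allowed.

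**Remark 1.** The exponent has a simple interpretation. A region that contains $x^\star$ with posterior probability $\varepsilon$ is visited with probability about $\varepsilon^\kappa$. It is abandoned when $\varepsilon\approx T^{-1/\kappa}$, at expected cost $T^{1-1/\kappa}$. For finite $\kappa$, the almost-sure bound shows that this cost comes from rare runs.

**Remark 2.** With one candidate, the optimal exponent is attained exactly when $w\le\eta/(1+\eta)$. The threshold is $1/2$ for the backward SDE. For the ODE, every $w>0$ gives regret $T^{1-o(1)}$. At the values $w=2$, $\eta=1$ used in [1], mean shift has sublinear regret, but at least $T^{4/5-o(1)}$.

**Remark 3.** On a continuous domain, guidance cannot be replaced by tempering. Suppose the target is an equal mixture of an atom and the uniform law. For $\gamma>1$, the normalized density $p_\tau^\gamma$ leaves only $O(\tau^{(\gamma-1)d/2})$ mass outside a fixed neighbourhood of the atom. In (3), the powers of $\tau$ cancel on integration over a ball of radius $\sqrt\tau$, up to an arbitrarily small exponent. This cancellation removes $d$ from the exponent in Theorem 1.

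## 5 Conclusion

For a CDM that represents the posterior of the maximizer, one number $\kappa$ captures the combined effect of guidance, sampler noise and half-sample mode seeking on the regret exponent. With a stochastic sampler, the randomness of finitely many candidates suffices for convergence. Computing the mode exactly destroys convergence, and occasional unguided samples restore the optimal exponent.

## Appendix A. Additional Background

Let $\mathcal H$ be the reproducing kernel Hilbert space of the prior. The $C^2$ norm is the largest supremum norm of a partial derivative of order at most two. We use the following standard facts; see [21] for the Gaussian ones.

**(F1) Fernique's theorem.** $\mathbb P(\|f\|_{C^2}>t)\le Ce^{-ct^2}$.

**(F2) Support.** Full support is equivalent to density of $\mathcal H$ in $C^2(\mathcal X)$. Every nonzero continuous linear functional of $f$ then has positive variance. Hence $x^\star$ is almost surely unique [22, Lemma 2.6]. By compactness, the density of $\nabla f(x)$ is bounded uniformly in $x$.

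**(F3) Posterior variances.** A continuous linear functional $\ell(f)$ has posterior standard deviation $\sup\{|\ell(g)|:g\in\mathcal H,\ \|g\|_n\le1\}$, where
$$\|g\|_n^2=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{i\le n}g(x_i)^2.$$

**(F4) Borell–TIS inequality.** A bounded separable centred Gaussian process $X$ with variances at most $v$ satisfies $\mathbb P(\sup X\ge\mathbb E\sup X+t)\le e^{-t^2/(2v)}$ for $t>0$.

**(F5) Martingale convergence.** Almost surely, $\mu_n\to\mu_\infty=\mathbb E[f\mid\mathcal F_\infty]$ in $C^2$, and $\sup_n\|\mu_n\|_{C^2}$ is integrable. If $Y_n\to Y$ almost surely and $\sup_n|Y_n|$ is integrable, then $\mathbb E[Y_n\mid\mathcal F_n]\to\mathbb E[Y\mid\mathcal F_\infty]$ almost surely (Hunt's lemma).

The squared exponential kernel and the Matérn kernels with $\nu>2$ have $C^2$ sample paths and positive spectral densities. A continuous functional of zero variance must therefore annihilate all complex exponentials, whose span is dense in $C^2(\mathcal X)$. By the Hahn–Banach theorem, $\mathcal H$ is dense. This verifies Assumption 1.

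## Appendix B. Limitations

We analyze exact scores, continuous-time sampling and a fixed prior. Theorems 1 and 2 remain true if the candidate law is within total variation distance $O(n^{-2})$ of $Q_n$, since Definition 2 below allows this error. We do not analyze network training or a finite pseudo-dataset. The upper bounds use the substitution of Section 2.1 and the smoothing $\varsigma>0$.

The results are asymptotic, with constants depending on $d$ and $S$. The lower bounds beyond $\sqrt T$ use the event that a corner is optimal, whose probability is positive but may be small. They concern cumulative and recommendation regret, rather than the best value queried. For mean shift, the exact exponent remains open.

## Appendix C. Regret of the Acquisition Rules

Let $\Pi_n$ be the law of $\theta_{n+1}$ given $\mathcal F_n$. It is also the law of $\theta_{n+1}$ given $(f,\mathcal F_n)$. Put $G_n=1-P_n(\{0\})$.

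**Definition 2.** We consider three properties of a sequence of laws $\Pi_n$. Each is required almost surely, for all $n$ beyond a deterministic threshold.

- **Coverage $(\mathrm C_\kappa)$.** For each $\delta>0$, uniformly over $\theta\in\Theta$ and $r\in[n^{-1/2},1]$,
$$\Pi_n(B(\theta,n^\delta r))\ge n^{-\delta}P_n(B(\theta,r))^\kappa-Cn^{-2}.$$
- **Domination $(\mathrm D)$.** Uniformly over Borel sets $A\subset\Theta$,
$$\Pi_n(\operatorname{dist}(\cdot,A)>n^{-1/3})\le n^CP_n(\Theta\setminus A)+Cn^{-2}.$$
- **Trapping $(\mathrm T_\kappa)$.** For each $\vartheta\in(0,\kappa)$,
$$\Pi_n(|\theta|>n^{-1/3})\le CG_n^\vartheta+Cn^{-2}.$$

**Lemma 1.** The laws $Q_n$ satisfy $(\mathrm C_{\kappa_0})$ if $\kappa_0<\infty$. They always satisfy $(\mathrm D)$ and $(\mathrm T_{\kappa_0})$, even with radius $n^{-2/5}$ in place of $n^{-1/3}$. In $(\mathrm D)$, the term $n^{-2}$ can be replaced by any fixed negative power of $n$.

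**Lemma 2.** If $\Pi_n$ satisfies $(\mathrm C_\kappa)$ and $(\mathrm D)$ with $1\le\kappa<\infty$, then $\mathrm{BR}_T\le T^{\max\{1/2,1-1/\kappa\}+o(1)}$, and $R_T\le T^{1/2+o(1)}$ almost surely.

**Lemma 3.** Every enclosing rule has $\mathrm{BR}_T\le T^{1-1/(S\kappa_0+2)+o(1)}$.

**Lemma 4.** Every algorithm has $\mathrm{BR}_T\ge c\sqrt T$ for large $T$.

For the other lower bounds, define the slopes at the corner and the event that they are uniformly negative:
$$\xi_g(x)=\frac{g(x)-g(0)}{|x|_1}\quad(x\ne0),\qquad H=\{\sup\xi_f<0\}.$$
We have $\|\xi_g\|_\infty\le\|g\|_{C^2}$. Thus $H$ contains a neighbourhood of the linear function $-|x|_1$, so $\mathbb P(H)>0$. Let $\omega_n(x)>0$ be the posterior standard deviation of $\xi_f(x)$. On $H$, set
$$J_n=\inf_{x\neq0}\frac{\xi_f(x)^2}{2\omega_n(x)^2}=\inf\Big\{\tfrac12\|g\|_n^2:\ g\in\mathcal H,\ \|\xi_g/\xi_f\|_\infty=1\Big\}.\tag{4}$$
The equality follows from (F3). Call an algorithm *identifying* if $x^\star$ is almost surely equal to an $\mathcal F_\infty$-measurable variable.

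**Lemma 5.** If an algorithm is not identifying, the conclusion of Theorem 3 holds for it. If it is identifying, then almost surely on $H$:

1. $G_n\to0$, $\|\xi_{\mu_n}-\xi_f\|_\infty\to0$ and $\|\omega_n\|_\infty\to0$.
2. $J_n\to\infty$, $G_n\le e^{-(1-o(1))J_n}$, and $\mathbb P(\sup\xi_f>1/\log n\mid\mathcal F_n)\ge e^{-(1+o(1))J_n}$.
3. $\sum_i|x_i|_1^2=\infty$.

**Lemma 6.** If $\Pi_n$ satisfies $(\mathrm T_\kappa)$ with $1\le\kappa\le\infty$, then $\mathrm{BR}_T\ge T^{1-1/\kappa-o(1)}$.

The lemmas and Theorem 5 are proved in Appendix D.

**Proof of Theorem 1.** Suppose a majority of the candidates lies in $B(\theta,r)$. The winning ball then has radius at most $2r$. Two majorities intersect, so the output lies in $B(\theta,3r)$. Consequently,
$$\Pi_n(B(\theta,3r))\ge Q_n(B(\theta,r))^{(S+1)/2},\qquad \Pi_n(|\theta|>3r)\le2^SQ_n(|\theta|>r)^{(S+1)/2}.$$
Also $\Pi_n\le SQ_n$, because the output is a candidate. Lemma 1 therefore gives $(\mathrm D)$, $(\mathrm T_\kappa)$ and, for finite $\kappa$, $(\mathrm C_\kappa)$. Apply Lemmas 2, 4 and 6. For $\kappa=\infty$, the upper bound is $\mathrm{BR}_T\le2T\,\mathbb E\|f\|_\infty$. ∎

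**Proof of Theorem 2.** If all candidates lie in $B(\theta,r)$, the output lies in $B(\theta,\sqrt d\,r)$. Lemma 1 and a union bound give $(\mathrm T_{\kappa_0})$. Apply Lemmas 3 and 6. ∎

**Proof of Theorem 3.** Suppose the algorithm is identifying, and work on $H$.

For the exact mode, $G_n\to0$ and Lemma 1 give $Q_n(B(0,n^{-2/5}))>1/2$ eventually. The heaviest ball must then meet this ball. Hence $|x_{n+1}|_1\le|\theta_{n+1}|^2\le4n^{-4/5}$.

For (2), the triangle inequality gives $\sigma_n(x)\le\sigma_n(0)+|x|_1\omega_n(x)$. By Lemma 5, eventually and for all $x\ne0$,
$$\widehat f_n(x)-\widehat f_n(0)\le|x|_1\big(\xi_{\mu_n}(x)+\rho\,\omega_n(x)\big)\le\tfrac12|x|_1\sup\xi_f.$$
Hence $|x_{n+1}|_1=O(\varepsilon_n)$.

Both cases contradict part 3 of Lemma 5. So the algorithm is not identifying, and Lemma 5 gives the claim. ∎

**Proof of Theorem 4.** The unguided samples give $(\mathrm C_1)$, since $1/\log(n+1)=n^{-o(1)}$. Property $(\mathrm D)$ is preserved under mixtures, so it remains to check it for the exact mode.

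Put $h=n^{-2/5}$. The heaviest ball has mass at least $ch^d$. For large $n$, its centre $\theta$ therefore satisfies
$$\mathbf 1\{\operatorname{dist}(\theta,A)>n^{-1/3}\}\le Ch^{-d}Q_n(\operatorname{dist}(\cdot,A)>h).$$
The last sentence of Lemma 1 gives $(\mathrm D)$. Apply Lemmas 2 and 4. ∎

## Appendix D. Proofs of Theorem 5 and the Lemmas

### D.1 Proof of Theorem 5

Write $P$ for the target law, and put
$$a=\tfrac12(1+\eta)(1+w),\qquad b=\tfrac12(1+\eta)w.$$
Let $m=m_\tau(z)\in\Theta$ and $\Sigma$ be the mean and covariance of $\theta\sim P$ given $\theta+\sqrt\tau N=z$, where $N$ is standard Gaussian. The conditional score $s=\nabla\log p_\tau$ satisfies
$$s=\frac{m-z}\tau,\qquad \operatorname{div}s=-\frac d\tau+\frac{\operatorname{tr}\Sigma}{\tau^2}\ge-\frac d\tau.\tag{5}$$
The inequality is the Euclidean Li–Yau estimate [23].

The drift in (1) is $as+e$, where $e=b(z-m^\emptyset)/(\tau+\varsigma^2)$ and $m^\emptyset\in\Theta$ is the analogous mean for $p^\emptyset_\tau$. Substituting $z=m-\tau s$ gives
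$$|\operatorname{div}e|\le Cb,\qquad |e|\le C(1+|s|),\qquad\Big|e\cdot s+\frac{b\tau|s|^2}{\tau+\varsigma^2}\Big|\le Cb|s|.\tag{6}$$
If $\varsigma=\infty$ or $w=0$, then $e=0$.

**A comparison principle.** Define
$$\mathcal L\psi=\partial_\tau\psi+\tfrac\eta2\operatorname{div}\nabla\psi-\operatorname{div}\big(\psi(as+e)\big).$$
We apply it to $\psi_\tau=\tau^\beta p_\tau^\lambda$ with $\lambda\ge1$. This function and its derivatives have Gaussian decay.

Fix $\tau'>0$ and a smooth, compactly supported $\varphi\ge0$. On $[\tau',\tau_1]$ the drift has bounded spatial derivatives of every positive order, since $\Theta$ is compact. So $u(\tau,z)=\mathbb E[\varphi(Z_{\tau'})\mid Z_\tau=z]$ is a nonnegative classical solution of the backward Kolmogorov equation, with bounded spatial derivatives. Integration by parts gives
$$\frac d{d\tau}\int u\psi=\int u\,\mathcal L\psi.$$
Grönwall's inequality now has two consequences, for any initial density.

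- If $\mathcal L\psi\ge-C\psi$ and the initial density is at least $c\psi_{\tau_1}$, then the density at $\tau'$ is at least $ce^{-C\tau_1}\psi_{\tau'}$.
- If $\mathcal L\psi\le C\psi$ and the initial density is at most $C'\psi_{\tau_1}$, then the density at $\tau'$ is at most $C'e^{C\tau_1}\psi_{\tau'}$.

**The computation.** The heat equation gives $\partial_\tau\log p_\tau=\frac12(\operatorname{div}s+|s|^2)$. Direct differentiation, as for the powered densities in [14], yields
$$\frac{\mathcal L\psi}{\psi}=\frac\beta\tau+\alpha\operatorname{div}s+\lambda\Big(\frac{1+\eta\lambda}2-a\Big)|s|^2-\operatorname{div}e-\lambda\,e\cdot s,\tag{7}$$
where $\alpha=\frac12(1+\eta)(\lambda-1-w)$.

For finite $\kappa_0$ we have $2a-1=\eta\kappa_0$ and $2\alpha=(\lambda-1)+\eta(\lambda-\kappa_0)$. Take $\lambda\ge\kappa_0$ and $\beta=d\alpha$. By (5) and (6),
$$\frac{\mathcal L\psi}{\psi}\ge\frac{\lambda\eta(\lambda-\kappa_0)}2|s|^2-C(1+|s|),$$
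and the last term is absent when $e=0$. In every case of the theorem, the right side is bounded below by a constant.

Finally, let $D=\operatorname{diam}\Theta$. Then $p_{\tau_1}(z)\le Ce^{-(|z|-D)_+^2/(2\tau_1)}$. Since $\lambda>1$, it follows that $q_{\tau_1}\ge cp_{\tau_1}^\lambda$. The comparison principle gives (3). ∎

### D.2 Proof of Lemma 1

Folding does not increase the distance to any subset of $\Theta$, so we may work with $Z_{1/n}$ itself. Write $P=P_n$ and $G=G_n$.

**An upper comparison.** Let $Z'$ solve (1) from the initial density $p_{\tau_1}$, and let $q'_\tau$ be its density. Taking $\lambda=1$ and $\beta=-bd$ in (7) gives
$$\frac{\mathcal L\psi}{\psi}\le-\frac{b\varsigma^2}{\tau+\varsigma^2}|s|^2+Cb(1+|s|)\le C.$$
Therefore
$$q'_\tau\le C\tau^{-bd}p_\tau.\tag{8}$$
The initial density ratio $q_{\tau_1}/p_{\tau_1}$ is at most $e^{C(1+|z|)}$, so all its moments under $p_{\tau_1}$ are bounded. For every set $E$ of paths and every $\vartheta\in(0,1)$, Hölder's inequality gives
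$$\mathbb P(Z\in E)\le C\,\mathbb P(Z'\in E)^\vartheta.\tag{9}$$

**Domination.** Under $p_{1/n}$, the set $\{\operatorname{dist}(\cdot,A)>n^{-2/5}\}$ has mass at most
$$P(\Theta\setminus A)+\mathbb P(|N|>n^{1/10}).$$
Apply (8), then (9) with $\vartheta=1/2$, and then $\sqrt t\le n^Kt+n^{-K}$. This proves $(\mathrm D)$ with error $n^{-K}$ for any $K$.

If $w=0$, then $b=0$. The same argument with $A=\{0\}$ and arbitrary $\vartheta<1$ then proves $(\mathrm T_1)$.

**Coverage.** Put $\pi=P(B(\theta,r))$. We may assume $\pi\ge n^{-2}$. On $B(\theta,r)$ we have $p_{r^2}\ge cr^{-d}\pi$, so (3) gives
$$\mathbb P(Z_{r^2}\in B(\theta,r))\ge c\,r^{d\eta(\lambda-\kappa_0)}\pi^\lambda\ge n^{-\delta}\pi^{\kappa_0}$$
when $\lambda$ is close enough to $\kappa_0$ and $n$ is large.

It remains to control the subsequent displacement. The score is a conditional expectation of $-N/\sqrt\tau$, so $\int|s|^\ell p_\tau\le C_\ell\tau^{-\ell/2}$ for every $\ell\ge1$. By (6), (8) and Minkowski's inequality,
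$$\|Z'_{1/n}-Z'_{r^2}\|_{L^\ell}\le C_\ell\,n^{bd/\ell}r.$$
Take $\ell$ large. Markov's inequality and (9) show that $|Z_{1/n}-Z_{r^2}|\le n^\delta r/2$ except with probability $O(n^{-2})$. This proves $(\mathrm C_{\kappa_0})$.

**Trapping for $w>0$.** We may assume $G\le1/2$ and $1<\vartheta<\kappa_0$. Choose $\delta>0$ such that
$$\vartheta<\frac{1-\delta}{1/\kappa_0+\delta}.$$
In the time $v=\log(\tau_1/\tau)$, the process $\zeta=Z_\tau/\sqrt\tau$ solves
$$d\zeta=-\gamma(v)\zeta\,dv+\Big[\frac{am}{\sqrt\tau}-\frac{b\sqrt\tau\,m^\emptyset}{\tau+\varsigma^2}\Big]dv+\sqrt\eta\,d\widetilde W,\qquad\gamma(v)=\frac\eta2+\frac{b\varsigma^2}{\tau+\varsigma^2}\ge c.$$
Let $\zeta^0$ solve this equation without the bracket, with the same start and noise. It is centred Gaussian, with independent coordinates whose variance tends to $\eta/(\eta+2b)=1/\kappa_0$.

Call the first time at which $|m|\ge\sqrt\tau$ the *exit time*. Up to and including that time, $|\zeta-\zeta^0|\le C$.

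Write $y'=y/\sqrt\tau$. Since $P(\{0\})\ge1/2$, Bayes' formula and Young's inequality give
$$\frac{|m|}{\sqrt\tau}\le2\int|y'|e^{y'\cdot\zeta-|y'|^2/2}P(dy)\le e^{|\zeta|^2/(2(1-\delta))}\cdot2\int|y'|e^{-\delta|y'|^2/2}P(dy).\tag{10}$$
For $j\ge0$, put
$$g_j=2\int\sup_{v\in[j,j+1]}|y'|e^{-\delta|y'|^2/2}\,P(dy).$$
For $y\ne0$, the quantity $|y'|$ grows geometrically with $j$, while $y=0$ contributes nothing. Hence $\sum_jg_j\le CG$.

If $g_j<1$, an exit during $[j,j+1]$ requires
$$\sup_{[j,j+1]}|\zeta^0|\ge\sqrt{2(1-\delta)\log(1/g_j)}-C.$$
The expectation of this supremum is bounded uniformly in $j$. For $j$ at least some constant $j_0$, the coordinate variances on this interval are at most $1/\kappa_0+\delta$. By (F4), the exit probability is at most $Cg_j^\vartheta$. This bound is trivial if $g_j\ge1$.

For $v\le j_0$, the first inequality in (10) gives $|m|/\sqrt\tau\le CGe^{C|\zeta|}$. An exit then requires $\sup_{[0,j_0]}|\zeta^0|\ge c\log(1/G)-C$, which has probability at most $CG^\vartheta$.

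Since $\vartheta>1$, the total exit probability is at most $CG^\vartheta+C(\sum_jg_j)^\vartheta\le CG^\vartheta$. Without an exit, $|Z_{1/n}|\le n^{-1/2}(|\zeta^0|+C)$, with $\zeta^0$ evaluated at the final time. This exceeds $n^{-2/5}$ with probability $O(n^{-2})$. ∎

### D.3 Proof of Lemma 2

We count near-optimal cells, in the spirit of [5, 24]. The cells are used only in the analysis.

**Step 1: cells.** Fix an integer $L\ge2$, let $T$ be large, and put
$$\delta=\frac1{4L},\qquad\Lambda=\log T,\qquad r_j=T^{-j\delta},\qquad N_j=\lceil r_j^{-4}\rceil.$$
For $0\le j\le L$, partition $\Theta$ into congruent cubes of diameter in $[r_{j+1}/2,r_{j+1}]$, called *$j$-cells*. For a $j$-cell $I$ with centre $z_I$, let $B_I=B(z_I,r_j)$.

The cell is *covered* at time $n$ if at least $N_j$ of the first $n$ queries lie in $B_I$. Its points are then called *$j$-covered*, and $\bar y_I$ denotes the mean of the first $N_j$ observations in $B_I$. Let $U_n^j$ be the union of the uncovered $j$-cells.

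The ball $B_I$ receives at most $N_j$ queries while $I$ is uncovered. Therefore
$$\mathbb E\Big[\sum_n\mathbf 1\{I\subset U_n^j\}\,\Pi_n(B_I)\ \Big|\ f\Big]\le N_j.\tag{11}$$

**Step 2: a good event.** Put $F(\theta)=f(x(\theta))$ and $\Delta(\theta)=F(\theta^\star)-F(\theta)$ on $\mathbb R^d$. Let $\mathcal E_0$ be the event that $\|f\|_{C^2}\le\Lambda$ and $\sup\|\nabla^2F\|_{\rm op}\le\Lambda$. Let $\mathcal E\subset\mathcal E_0$ require in addition that, for every $j$-cell covered by time $2T$, the mean noise in $\bar y_I$ is at most $\Lambda r_j^2$ in absolute value.

Each noise sum is a martingale with at most $N_j$ Gaussian increments, and there are polynomially many cells. The exponential martingale bound and (F1) show that $\mathbb P(\mathcal E^c)$ decays faster than every power of $T$.

On $\mathcal E_0$, the function $\Delta$ is nonnegative on all of $\mathbb R^d$ and has Hessian bounded by $\Lambda$. Thus
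$$|\nabla\Delta|^2\le2\Lambda\Delta,\qquad\Delta(\theta')\le2\Delta(\theta)+\Lambda|\theta-\theta'|^2.\tag{12}$$

Call a covered $j$-cell $I$ *rejected* if $\bar y_I<\bar y_{I'}-3\Lambda r_j^2$ for some covered $j$-cell $I'$. Let $A_n$ be the set of points of $\Theta$ lying in no rejected cell at time $n$. It is determined by $\mathcal F_n$.

On $\mathcal E$, every cell mean at level $j$ is at most $F(\theta^\star)+\Lambda r_j^2$. If the cell of $\theta^\star$ is covered, its mean is at least $F(\theta^\star)-2\Lambda r_j^2$. So $\theta^\star\in A_n$ on $\mathcal E$, and
$$\mathbb EP_n(\Theta\setminus A_n)\le\mathbb P(\mathcal E^c)\qquad(n\le2T).\tag{13}$$

Define $O_j=\{\theta\in\Theta:\Delta(\theta)\le16\Lambda r_{j-1}^2\}$ for $0\le j\le L+1$. On $\mathcal E$ we have $O_0=\Theta$, and
$$\theta\in A_n\ \text{ and }\ \theta,\theta^\star\notin U_n^j\quad\Longrightarrow\quad\theta\in O_{j+1}.\tag{14}$$
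Indeed, the cell $I$ of $\theta$ then has $\bar y_I\ge F(\theta^\star)-5\Lambda r_j^2$. Some point of $B_I$ therefore has gap at most $6\Lambda r_j^2$. That point is within $2r_j$ of $\theta$, and (12) applies.

**Step 3: few cells are near-optimal.** Let $K_j$ be the number of $j$-cells meeting $O_j$, multiplied by $\mathbf 1_{\mathcal E_0}$. It depends only on $f$. By (12), $|\nabla F|\le t:=C\Lambda r_{j-1}$ throughout these cells.

Since $\partial_lF=\sin(2\theta_l)\,\partial_lf$, the density bound in (F2) gives
$$\mathbb E\operatorname{Vol}\{\theta\in\Theta:|\nabla F|\le t\}\le C\Big(\int_0^{\pi/2}\min\Big\{1,\frac t{\sin2v}\Big\}dv\Big)^d\le C\big(t\log(2+1/t)\big)^d.$$
Dividing by the volume of a cell yields
$$\mathbb EK_j\le C(\Lambda^2T^{2\delta})^d\le T^{(2d+1)\delta}.\tag{15}$$

**Step 4: the maximizer gets covered.** Put $t_j=\lceil T/2\rceil+j\lfloor T/(4L)\rfloor$, so that $t_{L+1}\le T$. Let $v_j=\mathbb P(\theta^\star\in U^j_{t_{j+1}})$, with $v_{-1}=0$ and $U_n^{-1}=\emptyset$.

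For $t_j\le n<t_{j+1}$ we have $v_j\le\mathbb EP_n(U_n^j)$. By (14),
$$\begin{aligned}P_n(U_n^j)\le{}&\mathbf 1_{\mathcal E^c}+\mathbf 1\{\theta^\star\in U_n^{j-1}\}+P_n(U_n^{j-1})+P_n(\Theta\setminus A_n)\\&+\mathbf 1_{\mathcal E_0}\sum_{I\cap O_j\ne\emptyset}\mathbf 1\{I\subset U_n^j\}P_n(I),\end{aligned}$$
where the sum is over $j$-cells. The first four terms have total expectation at most $2\mathbb P(\mathcal E^c)+2v_{j-1}$.

Property $(\mathrm C_\kappa)$, with parameter $\delta/2$ and radius $r_{j+1}$, gives
$$\Pi_n(B_I)\ge T^{-\delta}P_n(I)^\kappa-Cn^{-2}.$$
Combine this with (11) and Jensen's inequality. Averaged over $n\in[t_j,t_{j+1})$, the conditional expectation given $f$ of $\mathbf 1\{I\subset U_n^j\}P_n(I)$ is at most $C(T^\delta N_j/T)^{1/\kappa}$. Therefore
$$v_j\le2\mathbb P(\mathcal E^c)+2v_{j-1}+C\,\mathbb EK_j\,(T^\delta N_j/T)^{1/\kappa}.$$
The number of levels is fixed, so induction and (15) give
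$$\mathbb P(\theta^\star\in U_T^j)\le v_j\le CT^{(2d+2)\delta}(Tr_j^4)^{-1/\kappa}.\tag{16}$$
Up to this point we have used only $(\mathrm C_\kappa)$.

**Step 5: regret.** By $(\mathrm D)$ and (13), the following holds outside an event of probability $O(1/T)$. The event $\mathcal E$ occurs, and for every $T\le n<2T$ the query $\theta_{n+1}$ is within $2T^{-1/3}$ of some $\tilde\theta_n\in A_n$. By Cauchy–Schwarz, the exceptional event contributes $O(\sqrt T)$ to the expected regret of these rounds.

For such an $n$, let $j$ be the first level at which $\theta^\star\in U_T^j$ or $\tilde\theta_n\in U_n^j$. Put $j=L+1$ if there is none. By (14), $\tilde\theta_n\in O_j$. By (12), $\Delta(\theta_{n+1})\le C\Lambda r_{j-1}^2$.

If $\tilde\theta_n$ lies in an uncovered $j$-cell $I$, then $\theta_{n+1}\in B_I$. So at most $K_jN_j$ rounds are of this type at level $j$. Since $r_L^2=T^{-1/2}$,
$$R_{2T}-R_T\le C\Lambda\Big[\sqrt T+\sum_{j=0}^Lr_{j-1}^2\big(K_jN_j+T\,\mathbf 1\{\theta^\star\in U_T^j\}\big)\Big].\tag{17}$$

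For $T^{-1/4}\le r\le1$, both $r^{-2}$ and $Tr^2(Tr^4)^{-1/\kappa}$ are at most $T^{\max\{1/2,1-1/\kappa\}}$. Hence (15)–(17) give
$$\mathbb E[R_{2T}-R_T]\le T^{\max\{1/2,1-1/\kappa\}+(2d+5)\delta}.$$
Summing over dyadic $T$, and noting that $L$ is arbitrary, proves the first claim.

For the second claim, apply the Borel–Cantelli lemma along dyadic $T$. Almost surely, for all large such $T$:

- the exceptional event does not occur;
- $K_j\le T^{(2d+2)\delta}$ for every $j$;
- $\theta^\star\notin U_T^j$ whenever $Tr_j^4\ge T^{(2d+3)\kappa\delta}$.

Then (17) is at most $T^{1/2+C'\delta}$, where $C'$ depends only on $d$ and $\kappa$. Sum over dyadic $T$ again. ∎

### D.4 Proof of Lemma 3

The case $\kappa_0=\infty$ is trivial, so let $\kappa=S\kappa_0<\infty$. An enclosing rule satisfies
$$\Pi_n(B(\theta,r))\ge Q_n(B(\theta,r/\sqrt d))^S.\tag{18}$$
Thus $(\mathrm C_\kappa)$ holds, and Steps 1–4 above apply.

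**The candidates are usually near-optimal.** Fix a level $i\le L$ and put $\varepsilon=C\Lambda r_i^2$. By $(\mathrm D)$ for $Q_n$, outside an event of probability $O(1/T)$, the event $\mathcal E$ occurs and each candidate in rounds $T\le n<2T$ is within $2T^{-1/3}$ of a point of $A_n$.

Argue as in Step 5. If a candidate has gap greater than $\varepsilon$, then for some $j\le i$ one of two things happens:

- $\theta^\star\in U_T^j$; or
- the candidate lies in $B(z_I,r_j/\sqrt d)$ for an uncovered $j$-cell $I$ meeting $O_j$.

By (11), (18) and Jensen's inequality, the probability that the second case occurs for some candidate, averaged over $n$, is at most $S\,\mathbb EK_j\,(N_j/T)^{1/S}$. Together with (15) and (16), the averaged probability that some candidate has gap greater than $\varepsilon$ is at most
$$CT^{(2d+2)\delta}(Tr_i^4)^{-1/\kappa}.$$

**Aggregation preserves near-optimality.** Let $\Omega=\{x:f(x)\ge f(x^\star)-\varepsilon\}$ and $D_\varepsilon=\operatorname{diam}\Omega$. Suppose that all candidates lie in $\Omega$.

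By optimality of $x^\star$, each coordinate term of $\nabla f(x^\star)\cdot(x-x^\star)$ is nonpositive on $\mathcal X$. On $\mathcal E_0$, Taylor's formula then bounds each term in absolute value by $\varepsilon+C\Lambda D_\varepsilon^2$ at every candidate, and hence throughout their bounding box. A second application of Taylor's formula bounds the gap of the query by $C(\varepsilon+\Lambda D_\varepsilon^2)$.

To control $D_\varepsilon$, take $\phi\in\mathcal H$ of norm one. Write $f=f_0+N\phi$, with $N\sim\mathcal N(0,1)$ independent of $f_0$. The function $\Psi(z)=\max(f_0+z\phi)$ is convex, and its second derivative is a measure of mass at most $2\|\phi\|_\infty$. Since $N$ has bounded density, the nonnegative variable
$$Y_t=\Psi(N+t)+\Psi(N-t)-2\Psi(N)$$
has $\mathbb EY_t\le Ct^2$. On the other hand, $Y_t\ge t\operatorname{osc}_\Omega\phi-2\varepsilon$. Taking $t=4\varepsilon/h$ gives
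$$\mathbb P(\operatorname{osc}_\Omega\phi>h)\le C\varepsilon/h^2.$$

By (F2), we can choose $d$ functions in $\mathcal H$ whose Jacobian is within $1/2$ of the identity in operator norm. Twice the Euclidean norm of their oscillations bounds $D_\varepsilon$. Integrating the tail gives $\mathbb ED_\varepsilon^2\le C\varepsilon\log(2+1/\varepsilon)$.

Combining the two parts,
$$\mathbb E[R_{2T}-R_T]\le T^{1+(2d+3)\delta}\big(r_i^2+(Tr_i^4)^{-1/\kappa}\big).$$
Choose $r_i^2$ within a factor $T^{2\delta}$ of $T^{-1/(\kappa+2)}$, sum over dyadic $T$, and let $L$ be arbitrarily large. ∎

### D.5 Proof of Lemma 4

Scarlett [5] proved such a bound in dimension one. We include a short argument for every $d$.

Let $E$ be the event that $-3I\preceq\nabla^2f\preceq-I$ on $\mathcal X$ and that $x^\star$ is interior. By Assumption 1, $\mathbb P(E)>0$. Let $\bar x$ be the average of the first $T$ queries, and put $V=\sum_{i\le T}|x_i-\bar x|^2$. On $E$,
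$$V+T|\bar x-x^\star|^2=\sum_{i\le T}|x_i-x^\star|^2\le2R_T,\qquad|\partial_1f(\bar x)|\le3\sqrt{2R_T/T}.$$

Choose $\phi,\chi\in\mathcal H$ within $1/10$ in $C^2$ of the first coordinate function and the constant $1$, respectively. The function $g=\phi-(\phi(\bar x)/\chi(\bar x))\chi$ has bounded norm, vanishes at $\bar x$, and satisfies $\partial_1g\ge1/2$. Hence $\|g\|_T^2\le C(1+V)$. By (F3), the posterior standard deviation of $\partial_1f(\bar x)$ is at least $c/\sqrt{1+V}$.

The bound on a Gaussian density now gives, for $h>0$,
$$\mathbb P(E,\ R_T\le h\sqrt T)\le C\sqrt h\,T^{-1/4}\sqrt{1+2h\sqrt T}.$$
For small fixed $h$ and large $T$, this is less than $\mathbb P(E)/2$. ∎

### D.6 Proof of Lemma 5

The argument is a form of incomplete learning [25].

Suppose the infimum of $\mathbb E[f(x^\star)-f(\widehat x)]$ over $\mathcal F_\infty$-measurable $\widehat x$ is zero. Some sequence of recommendations then has gap tending to zero almost surely. By compactness and uniqueness it converges to $x^\star$, so the algorithm is identifying. This proves the first assertion.

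Now assume the algorithm is identifying. Then $H'=\{x^\star=0\}$ belongs to $\mathcal F_\infty$ and contains $H$, and $G_n\to0$ on $H'$.

**Part 1.** With $\Phi$ the standard normal distribution function,
$$G_n\ge\Phi\big(\xi_{\mu_n}(x)/\omega_n(x)\big).$$
The numerator converges by (F5). So $\omega_n(x)\to0$ on $H'$ for every $x\ne0$. Thus $\operatorname{Var}(\xi_f(x)\mid\mathcal F_\infty)=0$ on $H'$. Using a countable dense set of points, we get $\xi_f=\xi_{\mu_\infty}$ almost surely on $H'$.

Put $Y_n=\|\xi_f-\xi_{\mu_n}\|_\infty$. By (F5), both $Y_n$ and $\mathbb E[Y_n\mid\mathcal F_n]$ tend to zero on $H'$. Also $\|\omega_n\|_\infty\le\sqrt{\pi/2}\,\mathbb E[Y_n\mid\mathcal F_n]$.

**Part 2.** On $H$, the function $|\xi_f|$ is bounded away from zero. So $J_n\to\infty$, and $\xi_{\mu_n}/\xi_f\to1$ uniformly.

Under the posterior, consider the centred process $(\xi_f-\xi_{\mu_n})/|\xi_{\mu_n}|$. Its expected supremum is $o(1)$, and its largest variance is $(1+o(1))/(2J_n)$. Its supremum is at least one whenever $x^\star\ne0$. The bound on $G_n$ follows from (F4).

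For the other bound, the Gaussian tail asymptotics give
$$\mathbb P\Big(\sup\xi_f>\frac1{\log n}\ \Big|\ \mathcal F_n\Big)\ge\sup_x\Phi\Big(-\frac{|\xi_{\mu_n}(x)|+1/\log n}{\omega_n(x)}\Big)=e^{-(1+o(1))J_n}.$$

**Part 3.** Choose a nonzero $g\in\mathcal H$ with $g(0)=0$. If $\sum_i|x_i|_1^2$ were finite, $\|g\|_n$ would stay bounded. By (4), so would $J_n$, contradicting part 2. ∎

### D.7 Proof of Lemma 6

By Lemma 5 we may assume that the algorithm is identifying. Fix $\vartheta\in(0,\kappa)$. Call an index $i\ge2$ *near* if $|\theta_i|\le(i-1)^{-1/3}$, and call all other indices *far*. Since $|x_i|_1\le|\theta_i|^2$,
$$\sum_{i\text{ near}}|x_i|_1^2\le C.\tag{19}$$
In Steps 1 and 2 we work almost surely on $H$, and implied constants may depend on the realization.

**Step 1: far queries.** Apply $(\mathrm T_\kappa)$ with an exponent in $(\vartheta,\kappa)$. The events $\{k+1\text{ is far and }G_k\le k^{-1/\vartheta}\}$ then have summable probabilities. By Borel–Cantelli and part 2 of Lemma 5,
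$$J_k\le(1+o(1))\frac{\log k}\vartheta\qquad\text{along those }k\text{ for which }k+1\text{ is far}.\tag{20}$$

There are infinitely many far indices, by (19) and part 3 of Lemma 5. The conditional probability that the next index is far tends to zero, since $G_k\to0$. By the strong law for bounded martingale differences, the number $M_k$ of far indices up to $k$ is $o(k)$.

**Step 2: near queries barely increase $J_n$.** Given $n$, let $k+1\le n$ be the last far index. Then $k\to\infty$ as $n\to\infty$. By (4) and (20), there is $g\in\mathcal H$ with
$$\|\xi_g/\xi_f\|_\infty=1,\qquad\|g\|_k^2\le(2+o(1))\frac{\log k}\vartheta.$$
The normalization implies $|g(x)-g(0)|=O(|x|_1)$. At least $k/2$ of the first $k$ indices are near, so (19) gives
$$|g(0)|\sqrt{k/2}\le\sigma\|g\|_k+O(1).$$
Hence $g(0)=O(\sqrt{\log k/k})$.

Fix $\chi\in\mathcal H$ with $\chi(0)=1$, and put $\tilde g=g-g(0)\chi$. Then $\|\xi_{\tilde g}/\xi_f\|_\infty\to1$ and $|\tilde g(x)|=O(|x|_1)$. The near indices and the single index $k+1$ therefore contribute $O(1)$ to $\|\tilde g\|_n^2$. The triangle inequality for the remaining terms gives
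$$\|\tilde g\|_n\le\|g\|_k+O\big(|g(0)|\sqrt{1+M_k}\big)+O(1)=\|g\|_k+o(\sqrt{\log k}).$$
By (4), $J_n\le(1+o(1))(\log n)/\vartheta$, now along all $n$.

**Step 3: regret.** By part 2 of Lemma 5, almost surely on $H$,
$$\mathbb P(\sup\xi_f>1/\log n\mid\mathcal F_n)\ge n^{-1/\vartheta-o(1)},\qquad\mathbb P(n+1\text{ is near}\mid\mathcal F_n)\to1.$$
These two events are conditionally independent given $\mathcal F_n$. Since $\mathbb P(H)>0$, Fatou's lemma shows that their intersection has unconditional probability at least $n^{-1/\vartheta-o(1)}$. By (F1), this remains true after we also require $\|f\|_{C^2}\le\log n$.

On the resulting event, $\xi_f$ is $(\frac12\log n)$-Lipschitz in $|x|_1$ along each ray from the origin. Take a point with $\xi_f>1/\log n$. If necessary, move it outward along its ray until $|x|_1=\log^{-2}n$. The slope there is still at least $1/(2\log n)$, so
$$f(x^\star)-f(0)\ge\tfrac12\log^{-3}n.$$
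The query is near, so $f(x_{n+1})-f(0)\le n^{-2/3}\log n$. It follows that
$$\mathbb E[f(x^\star)-f(x_{n+1})]\ge n^{-1/\vartheta-o(1)}.$$
Summing over $T/2\le n<T$ and letting $\vartheta\uparrow\kappa$ completes the proof. ∎
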